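# SHORT PROOFS OF THE APPROXIMATION THEOREMS FOR NONLINEAR RECURRENT NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give short proofs of the main results of *The effects of nonlinearity on approximation capacity of recurrent neural networks*. These results say that nonlinear recurrent neural networks (RNNs) approximate linear functionals as well as linear RNNs do, and that uniformly stable tanh RNNs can only approximate targets with exponentially decaying memory. Each direction reduces to one scalar differential inequality. Universal approximation follows from a sign check on the error of a single neuron, under weaker assumptions than before. The inverse theorem follows from a product of hyperbolic cosines $P$ that satisfies $P'\le-2\lambda(P-1)$ on the whole state space, and this gives the optimal exponent. Two of the original statements contain normalization errors, which we correct. Counterexamples show that corrections are needed.

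## 1 INTRODUCTION

Recurrent neural networks are known to have difficulty with long-term dependencies (Bengio et al., 1994). For linear RNNs, Li et al. (2021; 2022) explained this through approximation theory. Every convolution with an integrable kernel can be approximated, but bounded and uniformly stable approximants force the kernel to decay exponentially.

The manuscript named in the abstract, cited below as [EN], extends both conclusions to nonlinear activations. Its proofs study the differential equation for the velocity of the hidden state. In the forward direction, this brings in derivatives of the input and of the activation, which then have to be estimated. In the inverse direction, a Lyapunov function is compared with the squared velocity, and the comparison is valid only away from saturation.

In this paper, we remove both complications. Our contributions are:

1. A direct proof of the forward theorems (Theorems 4.1 and 4.2). It never differentiates the network equation, and it does not quote the approximation theorems for linear RNNs.
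2. Direct proofs of the negative results.
    - Non-universality follows from parity (Proposition 4.1).
    - The inverse theorem (Theorem 4.3) follows from one linear differential inequality, with no trapping region and no stability theorem.

No lemma of [EN] is used.

**Organization.** Section 2 discusses earlier work, and Section 3 fixes the setting. Section 4 states the results, with theorems numbered as in [EN]. Appendix A contains the complete proofs. Appendix B justifies the corrections and is not needed for the proofs.

## 2 Related work

The functional framework is due to Li et al. (2021; 2022). So is the reduction of exponential sums to polynomials by a change of variable, which we reuse. Scaling the input down and the readout up is the construction of [EN], and is a familiar device. For example, Hirschi (2026) uses it to imitate a discrete scalar linear recursion by one tanh unit. We keep the construction and replace its analysis by a standard first-exit argument. Álvarez-López et al. (2026) prove universality of continuous-time networks with affine readouts on compact sets of input histories. No compactness is assumed here.

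For systems $z'=W\sigma(z)$ with diagonally stable $W$, Lyapunov functions of the form $\sum_j a_j\int_0^{z_j}\sigma$ are classical (Persidskii, 1969; Kaszkurewicz & Bhaya, 2000). The double series used in [EN] is such a function, and our $P$ is the exponential of a multiple of it. What we add is that, for tanh, this exponential satisfies a global linear inequality with the sharp rate. We have not seen this observation elsewhere.

Wang et al. (2024) prove an inverse theorem for nonlinear targets under different hypotheses. They assume stability under weight perturbations and uniform decay of the memory of the perturbed models, and they use the Hartman–Grobman theorem. In the present setting, uniform decay is what has to be proved.

## 3 PROBLEM FORMULATION AND PRIOR RESULTS

**Targets and approximation error.** We write $|\cdot|$ for the Euclidean norm and its operator norm. An *input* is a continuous map $\mathbf x:\mathbb R\to\mathbb R^d$ with $|x_t|_\infty\le1$ for all $t$ and $x_t=0$ for $t\le0$. For two families of functionals, put

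$$\|H-\widetilde H\|=\sup_{t}\sup_{\mathbf x}|H_t(\mathbf x)-\widetilde H_t(\mathbf x)|.$$

We write $\|\cdot\|_K$ when the inputs are also required to be $K$-Lipschitz in $|\cdot|_\infty$. The value $K=\infty$ means no restriction. The unit ball of the input space of [EN] consists of $K$-Lipschitz inputs, for a fixed $K<\infty$.

A *linear target* is a family

$$H_t(\mathbf x)=\int_0^\infty\rho(s)^\top x_{t-s}\,ds,\qquad \rho\in L^1([0,\infty),\mathbb R^d).\tag{1}$$

Every linear, continuous, causal, regular and time-homogeneous family on $C_0(\mathbb R,\mathbb R^d)$ has this form (Li et al., 2021). This consequence of the Riesz representation theorem is also the starting point of [EN, Eq. (8)]. The responses to the steps $\mathbf e_i=e_i\mathbf 1_{\{t\ge0\}}$ are

$$y_i(t)=H_t(\mathbf e_i)=\int_0^t\rho_i(s)\,ds,\qquad t\ge 0.$$

**The continuous-time RNN.** A network of width $m$ has parameters $c\in\mathbb R^m$, $W\in\mathbb R^{m\times m}$ and $U\in\mathbb R^{m\times d}$. It computes

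$$h_t'=\sigma(Wh_t+Ux_t),\qquad h_t=0\ \ (t\le0),\qquad \widetilde H_t(\mathbf x)=c^\top h_t,\tag{2}$$

where $\sigma$ acts on each coordinate.

**Prior proofs.** The forward theorems of [EN] rest on its Proposition A.1 and Lemmas A.1–A.2. These differentiate (2), integrate by parts, bootstrap a bound on $h'$, and estimate a double integral before and after the time at which the input becomes constant. They assume that $\sigma$ is monotone and satisfies three inequalities involving $\sigma'$ and $\sigma''$.

The inverse theorem of [EN] uses $v=h'$ and

$$V(v)=\sum_{i}\sum_{j\ge1}\frac{v_i^{2j}}{2jD_{ii}}.$$

It bounds $V$ by a multiple of $|v|^2$, which requires the whole trajectory to stay away from $|v_i|=1$, and then applies the Lyapunov exponential stability theorem. Only the first derivative of the output is treated there.

## 4 Main results

We first show that nonlinearity costs nothing on linear targets (Section 4.1). We then turn to its limitations (Sections 4.2 and 4.3).

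### 4.1 Approximation of linear functionals

**Theorem 4.1 (Universal approximation)** *Let $\sigma$ be Lipschitz, with $\sigma(0)=0$ and $\sigma'(0)=1$. For every linear target $H$ and every $\epsilon>0$, some network (2) satisfies $\|H-\widetilde H\|\le\epsilon$.*

The proof is in Appendix A.3. The statement contains [EN, Theorem 4.1]. The activation need not be monotone or differentiable away from zero, and the inputs need not be differentiable or eventually constant.

**Theorem 4.2 (Approximation rate)** *Let $\sigma$ and $H$ be as above, and let $\alpha\in\mathbb N_+$ and $\beta,\gamma>0$. Suppose that $y_i\in C^{\alpha+1}[0,\infty)$ and*

$$|y_i^{(k)}(t)|\le\gamma\beta^ke^{-\beta t},\qquad t\ge0,\quad 1\le i\le d,\quad 1\le k\le\alpha+1.\tag{3}$$

*Then for every $m\ge1$ and $K\in(0,\infty]$, some network of width $m$ satisfies*

$$\|H-\widetilde H\|_K\le\min(\beta,K)\,\frac{C(\alpha)\gamma d}{\beta m^\alpha}.\tag{4}$$

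The proof is in Appendix A.4.

**Remark 4.1** On the input space of [EN], this is the bound of [EN, Eq. (14)] with constant $KC(\alpha)$. If $\min(\beta,K)\le1$, it gives that bound exactly as printed. The printed constant cannot be independent of $K$ in general (Example B.1).

### 4.2 Approximation of nonlinear functionals

**Proposition 4.1** *For $d=1$, the target $H_t(\mathbf x)=\int_0^\infty e^{-s}x_{t-s}^2\,ds$ is at positive distance from the set of tanh networks. This holds on any set of inputs containing a pair $\pm\mathbf x\ne0$.*

This target is homogeneous of degree two. It is also one of the polynomial examples of the form [EN, Eq. (21)], which are called statistical there. It therefore serves for both Propositions 4.1 and 4.2 of [EN]. The proof is in Appendix A.5.

### 4.3 Inverse approximation of linear functionals

**Theorem 4.3 (Inverse approximation)** *Let $H$ be a linear target with $y_i\in C^{\alpha+1}[0,\infty)$. Let $(c_m,W_m,U_m)$ be tanh networks with $|c_m|,|W_m|,|U_m|\le B$, whose step responses $\tilde y_{i,m}$ satisfy*

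$$\lim_{m\to\infty}\tilde y_{i,m}^{(k)}(t)=y_i^{(k)}(t),\qquad t>0,\quad1\le i\le d,\quad1\le k\le\alpha+1.\tag{5}$$

*Suppose that $W_m=D_mN_m$, where $D_m$ is positive diagonal and $N_m$ is negative definite, not necessarily symmetric. Let $d_m=\min_j(D_m)_{jj}$ and $n_m=\max_{|\xi|=1}\xi^\top N_m\xi$. If $\beta>0$ and*

$$\limsup_{m\to\infty}n_md_m<-\beta,\tag{6}$$

*then*

$$e^{\beta t}y_i^{(k)}(t)\to0\quad\text{as }t\to\infty,\qquad1\le i\le d,\quad1\le k\le\alpha+1.$$

The proof is in Appendix A.6, and its idea comes from a single neuron. The equation $z'=-\lambda\tanh z$ is linear in $\sinh z$, so $\cosh^2z-1$ is exactly a multiple of $e^{-2\lambda t}$. For many coupled neurons, we replace $\cosh^2z$ by

$$P=\prod_j(\cosh z_j)^{2d_m/(D_m)_{jj}}.$$

The elementary inequality $\prod_j(1-v_j^2)\ge1-\sum_jv_j^2$, with $v=\tanh z$, shows that $P-1$ decays at least as fast, with $\lambda=|n_m|d_m$. This holds however saturated the neurons are.

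**Remark 4.2 (The exponent)** In place of (6), [EN] prints the condition $\limsup n_m/(\theta d_m)<-\beta$ for some $\theta>0$. That statement is false as written. The substitution $(D_m,N_m)\mapsto(sD_m,N_m/s)$ leaves the network unchanged but makes the quotient arbitrarily negative. The product in (6) is invariant, and it loses nothing:

- If $\theta d_m^2\ge1$ for large $m$, the printed condition implies (6), so Theorem 4.3 gives the printed conclusion.
- For every $\theta$ and $d_m\equiv s$ with $\theta s^2<1$, the printed statement fails. The theorem also fails if equality is allowed in (6). Both facts are shown in Example B.2.
- The Lyapunov calculation of [EN] rests on $V'\le n_m|v|^2$ and $V\le\theta|v|^2/d_m$, with $\theta\ge\frac12$. These give $|v|$ the decay exponent $|n_m|d_m/(2\theta)$, which is at most ours.

**Remark 4.3 (Conventions)** [EN] does not name the norm in which the parameters are bounded. We use Euclidean norms, as do Wang et al. (2024). With entrywise bounds the theorem is false (Example B.3). Also, [EN] defines $n_m$ as the largest real part of an eigenvalue of $N_m$. This equals our $n_m$ for symmetric $N_m$. For nonsymmetric $N_m$, the eigenvalue version is false (Example B.4).

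## 5 Conclusion

The forward theorems hold because the damping of a neuron dominates its nonlinear error at small amplitude. The inverse theorem holds because the exact solution for one tanh neuron survives, as an inequality, under diagonally stable coupling. Each fact takes a few lines to prove. The extension to general Hurwitz matrices suggested in [EN, Remark 4.2] is not addressed here.

## REFERENCES

[EN] Anonymous. The effects of nonlinearity on approximation capacity of recurrent neural networks. Manuscript under double-blind review.

Antonio Álvarez-López, Juan-Pablo Ortega, and Florian Rossmannek. Echo states, synchronization, and universality for continuous-time recurrent neural networks. arXiv:2612.30242, 2026.

Yoshua Bengio, Patrice Simard, and Paolo Frasconi. Learning long-term dependencies with gradient descent is difficult. *IEEE Transactions on Neural Networks*, 5(2):157–166, 1994.

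Ronald A. DeVore and George G. Lorentz. *Constructive Approximation*. Springer, 1993.

Jonathon Hirschi. Time-warping recurrent neural networks for transfer learning. arXiv:2604.02474, 2026.

Eugenius Kaszkurewicz and Amit Bhaya. *Matrix Diagonal Stability in Systems and Computation*. Birkhäuser, 2000.

Zhong Li, Jiequn Han, Weinan E, and Qianxiao Li. On the curse of memory in recurrent neural networks: Approximation and optimization analysis. In *International Conference on Learning Representations*, 2021.

Zhong Li, Jiequn Han, Weinan E, and Qianxiao Li. Approximation and optimization theory for linear continuous-time recurrent neural networks. *Journal of Machine Learning Research*, 23(42):1–85, 2022.

S. K. Persidskii. Problem of absolute stability. *Automation and Remote Control*, 12:1889–1895, 1969.

Shida Wang, Zhong Li, and Qianxiao Li. Inverse approximation theory for nonlinear recurrent neural networks. In *International Conference on Learning Representations*, 2024.

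# A THEORETICAL RESULTS AND PROOFS

## A.1 Classical results on polynomials

Theorem 4.1 uses the density of polynomials in $L^1(0,1)$.

Theorem 4.2 uses Jackson's theorem (DeVore & Lorentz, 1993, Chapter 7): for $f\in C^\alpha[0,1]$ and $m\ge1$, some polynomial $p$ of degree less than $m$ satisfies

$$\sup|f-p|\le C(\alpha)\,m^{-\alpha}\max_{0\le k\le\alpha}\sup|f^{(k)}|.$$

Theorem 4.3 uses neither.

## A.2 Proofs of preliminary lemmas

**Lemma A.1 (One neuron)** *Let $\sigma$ be as in Theorem 4.1, and let $\lambda,\epsilon>0$ and $u\in\mathbb R^d$. There is $\delta>0$ such that, for all inputs and all times, the output $h/\delta$ of the neuron $h'=\sigma(-\lambda h+\delta u^\top x)$ is within $\epsilon$ of*

$$g_t=\int_0^\infty e^{-\lambda s}u^\top x_{t-s}\,ds.$$

*Proof.* We have $g'=u^\top x-\lambda g$ and $\lambda|g|\le|u|_1$, so $|g'|\le2|u|_1$. Since $\sigma(z)=z+o(z)$, we can choose $\delta$ such that

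$$|\sigma(\delta z)/\delta-z|<\lambda\epsilon\qquad\text{for }|z|\le2|u|_1+\lambda\epsilon.$$

The error $e=h/\delta-g$ vanishes for $t\le0$ and satisfies

$$e'=-\lambda e+\big(\sigma(\delta z)/\delta-z\big),\qquad z=g'-\lambda e.$$

Whenever $|e|=\epsilon$, the bracket is smaller than $\lambda\epsilon$ in absolute value, so $(e^2)'<0$. At a first time with $|e|=\epsilon$, we would have $(e^2)'\ge0$. Hence there is no such time. □

**Lemma A.2 (Global decay)** *Let $A=\operatorname{diag}(a_j)$ with $0<a_j\le1$, and let $\lambda>0$. Suppose that $\xi^\top AW\xi\le-\lambda|\xi|^2$ for all $\xi$. If $z'=Wv$ and $v=\tanh z$, then*

$$|v(t)|^2\le\frac{|W|}{\lambda}\,e^{|z(0)|^2}e^{-2\lambda t},\qquad t\ge0.$$

*Proof.* Put $P=\prod_j(\cosh z_j)^{2a_j}=\prod_j(1-v_j^2)^{-a_j}$. Then

$$1/P\ge\prod_j(1-v_j^2)\ge1-|v|^2,$$

that is, $P|v|^2\ge P-1$. Therefore

$$P'=2P\,v^\top AWv\le-2\lambda P|v|^2\le-2\lambda(P-1).$$

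Integrating, and using $\cosh^2x\le e^{x^2}$ at time zero, gives $P(t)-1\le e^{|z(0)|^2}e^{-2\lambda t}$.

The hypothesis with $\xi=e_j$ gives $a_j\ge\lambda/|W|$. Hence

$$P-1\ge\log P\ge\sum_ja_jv_j^2\ge\frac{\lambda}{|W|}|v|^2.\qquad\square$$

## A.3 Proof of Theorem 4.1

Fix $b>0$, substitute $r=e^{-bs}$, and put $q(r)=\rho(s)/r$. Then $q\in L^1((0,1),\mathbb R^d)$. For a polynomial $p(r)=\sum_{j=1}^mu_jr^{j-1}$ with $u_j\in\mathbb R^d$, we have

$$H_t(\mathbf x)-\sum_{j=1}^m\int_0^\infty e^{-jbs}u_j^\top x_{t-s}\,ds=\frac1b\int_0^1\big(q(r)-p(r)\big)^\top x_{t-s(r)}\,dr.\tag{7}$$

Choose $p$ with $\int_0^1|q-p|_1\le b\epsilon/2$. The right side is then at most $\epsilon/2$ in absolute value. By Lemma A.1, each term of the sum is within $\epsilon/(2m)$ of the output of one neuron. These $m$ uncoupled neurons form the required network. □

## A.4 Proof of Theorem 4.2

Take $b=\beta/(\alpha+2)$ in (7). Below, $C$ denotes constants depending only on $\alpha$.

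Since $\frac{d}{dr}=-\frac1{br}\frac d{ds}$, the function $r^{k+1}q_i^{(k)}(r)$ is a linear combination of the terms $b^{-l}\rho_i^{(l)}(s)$ with $l\le k$. Its coefficients depend only on $k$. By (3), these terms are bounded by $C\gamma\beta r^{\alpha+2}$ for $l\le\alpha$. Thus

$$|q_i^{(k)}(r)|\le C\gamma\beta\,r^{\alpha+1-k},\qquad0\le k\le\alpha,$$

and $q_i$ extends to a function in $C^\alpha[0,1]$.

Jackson's theorem gives $p$ of degree less than $m$ with $|q-p|_1\le C\gamma\beta d\,m^{-\alpha}$ on $[0,1]$. Add a constant vector to $p$ so that $\int_0^1(q-p)=0$. This at most doubles the bound.

We may now replace $x_{t-s(r)}$ in (7) by $x_{t-s(r)}-x_t$, whose coordinates are bounded by $\min(2,Ks(r))$. Since $\int_0^1s(r)\,dr=1/b$, the right side of (7) is bounded by

$$\frac{C\gamma\beta d}{b\,m^\alpha}\min\Big(2,\frac Kb\Big),$$

which has the form (4). Apply Lemma A.1 to the $m$ terms, with total error no larger than this bound. □

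## A.5 Proof of Proposition 4.1

Since tanh is odd, uniqueness of solutions of (2) gives $\widetilde H_t(-\mathbf x)=-\widetilde H_t(\mathbf x)$. The target is even. Hence the errors $H_t-\widetilde H_t$ at $\mathbf x$ and $-\mathbf x$ sum to $2H_t(\mathbf x)$, and one of them is at least $H_t(\mathbf x)$. This number does not depend on the network, and it is positive for some $t$ when $\mathbf x\ne0$. □

## A.6 Proof of Theorem 4.3

By (6), there is $\lambda>\beta$ with $n_md_m\le-\lambda$ for all large $m$. Fix such an $m$ and the input $\mathbf e_i$. For $t\ge0$, put $z=W_mh+U_me_i$ and $v=h'=\tanh z$. Then $z'=W_mv$ and $|z(0)|\le B$. We claim that

$$|v^{(k)}(t)|\le C_ke^{-\lambda t},\qquad k\ge0,\tag{8}$$

where $C_k$ depends only on $k$, $B$ and $\lambda$.

For $k=0$, apply Lemma A.2 with $A=d_mD_m^{-1}$, for which $AW_m=d_mN_m$.

For the induction step, write $\circ$ for the entrywise product and differentiate

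$$v'=W_mv-v\circ v\circ W_mv$$

$k$ times. This expresses $v^{(k+1)}$ through $W_mv^{(k)}$ and $3^k$ terms $v^{(p)}\circ v^{(q)}\circ W_mv^{(r)}$ with $p+q+r=k$. Since $|\xi\circ\eta|\le|\xi||\eta|$ and $|W_m|\le B$, the claim follows.

Finally, $\tilde y_{i,m}^{(k)}=c_m^\top v^{(k-1)}$. Letting $m\to\infty$ and using (5) and (8), we obtain

$$|y_i^{(k)}(t)|\le BC_{k-1}e^{-\lambda t},\qquad t>0,\quad 1\le k\le\alpha+1.$$

Since $\lambda>\beta$, the theorem is proved. □

# B DETAILS OF THE COUNTEREXAMPLES

Throughout, $\sigma=\tanh$ and $d=\alpha=1$. Each target has $\rho(0)=\rho'(0)=0$, so its step response lies in $C^2(\mathbb R)$, as [EN] requires. In Examples B.2–B.4, the convergence in (5) is uniform in $t$.

Put $\varphi(r)=r/\sqrt{1+r^2}$. The solution of $z'=-\tanh z$ with $z(0)=u$ satisfies $\tanh z(t)=\varphi(e^{-t}\sinh u)$.

**Example B.1 (The constant in the rate).** Let $\psi\ne0$ be smooth and compactly supported in $(0,\infty)$, with $0\le\psi\le1$. The target with step response $y(t)=\psi(\beta t)$ satisfies (3) with $\gamma$ independent of $\beta$.

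The input $x_t=\psi(\beta t)$ has Lipschitz constant $K=\beta\sup|\psi'|$. It produces the output $(\psi*\psi)'(\beta t)$, which takes values above $\eta$ and below $-\eta$ for some $\eta>0$ independent of $\beta$.

A single neuron driven by a nonnegative input never changes sign, by comparison with the zero solution. Every network of width one therefore has error at least $\eta$. The printed bound $C(\alpha)\gamma/\beta$, however, tends to zero as $\beta\to\infty$.

**Example B.2 (The exponent).** Take

$$W=-\operatorname{diag}(1,2,3),\qquad U=(1,1,1)^\top,\qquad c=(1,-2,1)^\top.$$

Pad to width $m$ with neurons having recurrent weight $-1$ and zero input and output weights. With $f(t)=\varphi(e^{-t}\sinh1)$, all these networks have

$$\tilde y'(t)=\rho(t):=f(t)-2f(2t)+f(3t),\qquad e^t\rho(t)\to\sinh1\ne0.$$

For the target with kernel $\rho$, the conclusion of Theorem 4.3 thus fails at $\beta=1$.

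Choose $D_m=sI$ and $N_m=W_m/s$. Then $n_md_m=-1$, so equality cannot be allowed in (6). Moreover, $n_m/(\theta d_m)=-1/(\theta s^2)$, so the printed hypothesis holds with $\beta=1$ whenever $\theta s^2<1$.

**Example B.3 (Entrywise bounds).** Take $W=-I$. By repeating neurons, any linear combination of the functions $\varphi(ae^{-t})$ with $|a|\le1$ can be realized as $\tilde y'$, with all weights in $[-1,1]$. Let $E$ be the closure of their span in the norm $\sup|f|+\sup|f'|$ on $[0,\infty)$.

All odd Taylor coefficients of $\varphi$ are nonzero. Finite differences in $a$ at zero therefore show that $e^{-kt}\in E$ for every odd $k$. Odd polynomials are dense in $\{F\in C^1[0,1]:F(0)=0\}$, as one sees by approximating $F'$ by polynomials in $r^2$. Hence $E$ contains all compactly supported $C^1$ functions.

By truncation, $E$ also contains the integrable kernel $\rho(t)=t^2/(1+t)^4$, which does not decay exponentially.

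**Example B.4 (Nonsymmetric matrices).** Let $D_m=I$ and $U_m=e_1$. Let $N_m$ have $-1$ on the diagonal, $1$ on the subdiagonal, and zeros elsewhere. All its eigenvalues equal $-1$, its norm is at most $2$, and

$$-2\xi^\top N_m\xi=\xi_1^2+\xi_m^2+\sum_{j<m}(\xi_{j+1}-\xi_j)^2>0\qquad(\xi\ne0).$$

Under the step input, $z_j'=v_{j-1}-v_j$, where $v_j=\tanh z_j$ and $v_0\equiv0$. These functions do not depend on $m\ge j$. They are nonnegative by comparison, and they tend to zero by Lemma A.2 applied at fixed width.

Since $(z_1+\dots+z_j)'=-v_j$ and $z_l\ge v_l$, we obtain

$$\int_0^\infty v_j\,dt=1,\qquad\int_0^\infty t\,v_j\,dt=\int_0^\infty(z_1+\dots+z_j)\,dt\ge j.$$

Take readout weights $0$ for $j\le2$ and $j^{-2}$ for $j\ge3$. They are bounded in Euclidean norm. Since $|v_j|,|v_j'|\le1$, the functions $\tilde y_m'$ converge uniformly, together with their derivatives, to $\rho=\sum_{j\ge3}j^{-2}v_j$. This kernel is integrable, but $\int_0^\infty t\rho(t)\,dt=\infty$. It therefore does not decay exponentially.
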